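# Constant-Factor Approximation in Landmark and Label Selection Problems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method approximates a kernel matrix from $k$ landmark columns. In spectral norm, the known polynomial-time algorithms are only guaranteed to come within a factor polynomial in the dimension of the best $k$ landmarks, even for graph Laplacian kernels. We give a deterministic polynomial-time algorithm with a constant ratio for every walk-summable kernel, a class that includes regularized Laplacian kernels and all totally positive Gaussian covariances. It uses at most $k$ landmarks and needs no assumption on the spectrum. For column subset selection, the ratio is 56. The method extends to the graph label selection problem of Guillory and Bilmes, where it gives a 50-approximation on every weighted graph. To our knowledge, the best previous ratio under an exact budget was $\tilde O(\log^{1.5} n)$. Neither problem admits an approximation scheme unless P = NP.

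## 1 Introduction

Kernel approximation, unsupervised feature selection and active learning on graphs all require choosing $k$ of $n$ points from which the rest can be predicted. We consider the worst-case prediction error. For real-valued signals, this is the spectral norm of the Nyström residual. On a graph, it is the reciprocal of the smallest eigenvalue of the Laplacian with the chosen rows and columns deleted, a standard criterion for sampling graph signals [1]. For binary labels, the corresponding criterion is the sparsest cut that avoids the chosen vertices [2]. In each case, we ask whether an efficient algorithm can compete with the best choice without exceeding the budget.

For general matrices, rank-revealing factorizations [3] and volume sampling [4] select $k$ columns whose squared spectral error is $O(kn)$ times that of the best rank-$k$ approximation. Oversampling reduces the factor to $O(n/k)$ [5]. This benchmark cannot certify a constant ratio. For $K=I+\mathbf 1\mathbf 1^T$, any $k$ landmarks leave error $(n+1)/(k+1)$, while the best rank-$k$ error is 1. Finding the best subset is NP-hard under many criteria [6, 7].

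More is known for Laplacian kernels. The reduction in the trace of the residual is submodular, so greedy selection attains a $1-1/e$ fraction of the best reduction [8]. The smallest eigenvalue is not submodular. For that objective, [9] proves NP-hardness and gives heuristics, and [10] obtains a guarantee by enlarging the selected set. We know of no earlier constant ratio under an exact budget.

For binary labels, [11] gives a constant ratio on unweighted trees. On general graphs, [12] attains the optimal value with $O(k\log n)$ labels, and [13] attains ratio $\tilde O(\log^{1.5}n)$ with $k$ labels. The problem also appears in network design as simultaneous source location, with a polylogarithmic guarantee [14].

In this paper, we prove a constant ratio for both problems. The algorithms have two stages. The first removes regions that one vertex can serve and that every good solution must meet, as in the threshold method for $k$-center [15]. We show that once no such region remains, a convex relaxation can be rounded with no increase in the budget. The rounding uses the lower barrier of Batson, Spielman and Srivastava [16]. Barrier and related roundings of relaxations have been used before for edge addition [17] and experimental design [18].

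## 2 Graph Kernels and Subset Selection Problems

### 2.1 The Diagonally Dominant Model

Let $V$ be a set of $n$ vertices with weights $w_v>0$. Write $W=\operatorname{diag}(w)$ and $\|f\|^2=f^TWf$. The unweighted norm is $\|\cdot\|_2$. All inputs are rational, and the budget $k$ is less than $n$.

For a symmetric matrix $M$, let $M_U$ be the principal submatrix on $U$, and let $\bar M$ be obtained by replacing each off-diagonal entry by $-|M_{uv}|$. Products, absolute values and inequalities of vectors are entrywise. We omit the subscript on $W$, and extend vectors on a subset of $V$ by zero.

We call $M$ *symmetric diagonally dominant* (SDD) if $\bar M\mathbf 1\ge0$. Graph Laplacians are SDD. The property is preserved by taking principal submatrices and by adding nonnegative diagonal matrices.

Put $\sigma_{uv}=-\operatorname{sign}M_{uv}$. Expanding the squares gives the ground state identity, valid for all vectors $p$ and $g$:

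$$
(pg)^TM(pg)=\sum_{\{u,v\}}|M_{uv}|\,p_up_v\,(g_u-\sigma_{uv}g_v)^2+\sum_v p_v(\bar Mp)_v\,g_v^2 . \tag{1}
$$

### 2.2 The Landmark Selection Problem

Given an SDD matrix $L$, the problem is

$$
\max_{|S|\le k}\ \Lambda(S),\qquad \Lambda(S)=\min_{f\neq0,\ f_S=0}\frac{f^TLf}{\|f\|^2}. \tag{2}
$$

If $\hat f$ is the minimum-energy interpolant of a signal $f$ observed on $S$, then $\|f-\hat f\|^2\le f^TLf/\Lambda(S)$, and this bound is attained.

### 2.3 Nyström Approximation and Column Subset Selection

A positive definite kernel $K$ is *walk-summable* if $\Theta=K^{-1}$ satisfies $\bar\Theta\succ0$ [19]. This holds when the off-diagonal entries of $\Theta$ are nonpositive, which is the totally positive (MTP₂) case. It also holds when the graph of $\Theta$ is a forest, and when $\Theta$ is strictly diagonally dominant.

For such a kernel, $\bar\Theta$ is a nonsingular M-matrix, so $b=\bar\Theta^{-1}\mathbf 1$ is positive. Set $L=\operatorname{diag}(b)\,\Theta\operatorname{diag}(b)$ and $w_v=b_v^2$. Then $\bar L\mathbf 1=b$, so $L$ is SDD. By block inversion,

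$$
\big\|K-K_{VS}K_{SS}^{-1}K_{SV}\big\|_2=\frac1{\lambda_{\min}(\Theta_{V\setminus S})}=\frac1{\Lambda(S)}. \tag{3}
$$

If $K=X^TX$ and $\Pi_S$ projects onto the span of the columns of $X$ indexed by $S$, then (3) also equals $\|X-\Pi_SX\|_2^2$. Both selection problems are therefore instances of (2).

## 3 Separated Regions, Rounding, and Bounds for Landmark Selection

### 3.1 Major results

- *Constant ratio under an exact budget.* For every SDD matrix, a deterministic polynomial-time algorithm finds $S$ with $|S|\le k$ and
$$
\Lambda(S)\ \ge\ 56^{-2}\max_{|O|\le k}\Lambda(O). \tag{4}
$$

- *Nyström approximation and column subset selection.* For every walk-summable $K=X^TX$, the Nyström error is within a factor $56^2$ of that of the best $k$ landmarks. Equivalently,
$$
\|X-\Pi_SX\|_2\ \le\ 56\min_{|O|\le k}\|X-\Pi_OX\|_2. \tag{5}
$$

- *A constant loss is necessary.* This follows from the standard vertex cover reduction (see [9]). For the Laplacian of a cubic graph with unit weights, $\Lambda(S)=3$ if $S$ is a vertex cover. Otherwise, the indicator of the endpoints of an uncovered edge gives $\Lambda(S)\le2$. Any ratio below $3/2$ for (2) is thus NP-hard.

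Algorithm 1 takes a guess $\lambda>0$ of the optimum. For its current set $U$, write $G^{(t)}=(L_U+tW)^{-1}$.

> **Algorithm 1: Landmark selection at level $\lambda$.**
>
> **Input:** $L$, $w$, $k$, $\lambda$. **Output:** a set of at most $k$ vertices, or failure.
>
> 1. Set $\kappa=\lambda/24$, $U=V$ and $S_1=\emptyset$.
> 2. While some $s\in U$ has $G^{(\kappa)}_{ss}>4G^{(\lambda)}_{ss}$: put $h=G^{(\kappa)}e_s/G^{(\kappa)}_{ss}$, add $s$ to $S_1$, and remove the region $B=\{v\in U:|h_v|>1/24\}$ from $U$.
> 3. Put $k'=k-|S_1|$. Fail if $k'<0$. If $U=\emptyset$, return $S_1$.
> 4. Find a diagonal matrix $D\ge0$ on $U$ with $L_U+D\succeq\frac{\lambda}{15}W$ and $\operatorname{tr}(DG^{(\kappa)})\le k'+\frac12$. Fail if none is found.
> 5. Apply Corollary 1 to $D$ and $G^{(\kappa)}$, with $\tau=1$ and budget $k'$, to obtain $S_2$. Return $S_1\cup S_2$.

### 3.2 Proofs

The first lemma is classical. We use the Neumann series argument given for Laplacians in [8, Lemma 1].

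**Lemma 1 (Maximum principle).** *Let $M$ be SDD, $t>0$ and $N=\bar M+tW$. Then $N^{-1}\ge|(M+tW)^{-1}|\ge0$ entrywise. If $x_S\ge0$ and $(Nx)_v\ge0$ for all $v\notin S$, then $x\ge0$.*

*Proof.* Write $M+tW=\Delta-E$, where $\Delta$ is the diagonal part. Every row sum of $\Delta^{-1}|E|$ is less than 1. Hence $N^{-1}=\sum_{j\ge0}(\Delta^{-1}|E|)^j\Delta^{-1}$, and this series dominates the one for $(\Delta-E)^{-1}$ term by term.

For the second claim, let $T$ be the complement of $S$. Then $N_Tx_T\ge-N_{TS}x_S\ge0$, and $N_T^{-1}\ge0$ by the first claim. ∎

The next lemma is a form of the barrier argument of [16]. Each step is a greedy trace reduction, as in [8], applied to a shifted matrix.

**Lemma 2 (Shifted greedy selection).** *Let $P\succ0$ and $\operatorname{tr}P^{-1}<1$. For any integer $m\ge0$, one can find in polynomial time a set $S$ with $|S|\le m$ such that $g^TPg\ge(m+1)\|g\|_2^2$ whenever $g_S=0$.*

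*Proof.* We delete indices one at a time, stopping early if none remain. After $j$ deletions, the remaining set $T$ will satisfy

$$
P_T-jI\succ0,\qquad \operatorname{tr}(P_T-jI)^{-1}<1. \tag{6}
$$

This holds for $j=0$. It implies $P_T\succ(j+1)I$, which for $j=m$ is the claim.

Assume (6), and let $\Gamma=(P_T-(j+1)I)^{-1}$ have eigenvalues $\gamma_i>0$. The trace condition reads $\sum_i\gamma_i/(1+\gamma_i)<1$. By Cauchy–Schwarz,

$$
(\operatorname{tr}\Gamma)^2\le\sum_i\frac{\gamma_i}{1+\gamma_i}\sum_i\gamma_i(1+\gamma_i)<\operatorname{tr}\Gamma+\operatorname{tr}\Gamma^2 .
$$

By block inversion, deleting $v$ from $T$ lowers $\operatorname{tr}\Gamma$ by $(\Gamma^2)_{vv}/\Gamma_{vv}$. The largest of these ratios is at least $\operatorname{tr}\Gamma^2/\operatorname{tr}\Gamma>\operatorname{tr}\Gamma-1$. Deleting a maximizer gives (6) for $j+1$. ∎

**Corollary 1 (Rounding).** *Let $G=CC^T$, and let $D\ge0$ be diagonal with $\operatorname{tr}(DG)<\tau(m+1)$. From $D$ and $G$, one can find in polynomial time a set $S$ with $|S|\le m$ such that*

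$$
(Cz)_S=0\quad\Longrightarrow\quad (Cz)^TD(Cz)\le\tau\|z\|_2^2 .
$$

*Proof.* Since the hypothesis is strict, we may round the entries of $D$ up to squares of rationals. Put $H=D^{1/2}GD^{1/2}$, and choose $\varepsilon>0$ with $\operatorname{tr}(H+\varepsilon I)<\tau(m+1)$. Apply Lemma 2 to $P=\tau(m+1)(H+\varepsilon I)^{-1}$. If $(Cz)_S=0$, then $g=D^{1/2}Cz$ vanishes on $S$, so

$$
\|g\|_2^2\le\tau\, g^T(H+\varepsilon I)^{-1}g\le\tau\|z\|_2^2 .
$$

The last step uses $H=(D^{1/2}C)(D^{1/2}C)^T$. ∎

In the next lemma, $q_v$ is the probability that the continuous-time random walk associated with $\bar M$, started at $v$, survives until an independent clock of rate $t$ rings. The lemma says that a zero boundary condition can be dropped at little cost wherever this probability is bounded away from 1.

**Lemma 3 (Dropping a boundary condition).** *Let $M$ be SDD, $t,\mu>0$, $0<\theta<1$ and $q=t(\bar M+tW)^{-1}W\mathbf 1$. Suppose that $q\le1-\theta$ on a set $O$, and that $f^TMf\ge\mu\|f\|^2$ whenever $f_O=0$. Then*

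$$
M\succeq\theta\Big(\frac1\mu+\frac2t\Big)^{-1}W .
$$

*Proof.* Lemma 1 gives $q>0$. It also gives $q\le1$, since $(\bar M+tW)(\mathbf 1-q)=\bar M\mathbf 1\ge0$. Thus $\bar Mq=tW(\mathbf 1-q)\ge0$.

Fix any $f$, and put $g=f/q$ and $y=(1-q)/(\theta q)\ge0$. Keeping only the last sum in (1), with $p=q$, we obtain

$$
f^TMf\ge t\theta\sum_vw_vy_vf_v^2. \tag{7}
$$

Let $\psi=(q-1+\theta)_+$. It vanishes on $O$, and $q\le1$ gives

$$
\theta(1-y)_+\le\psi/q\le\theta .
$$

Suppose $\psi_v>0$. We have $\psi\ge q-(1-\theta)\mathbf 1$ with equality at $v$, and $\bar M$ is nonpositive off the diagonal. Therefore

$$
(\bar M\psi)_v\le(\bar Mq)_v-(1-\theta)(\bar M\mathbf 1)_v\le(\bar Mq)_v .
$$

It follows that each term of (1) with $p=\psi$ is at most $\theta$ times the same term with $p=q$. Since $\psi g$ vanishes on $O$,

$$
\theta f^TMf\ge(\psi g)^TM(\psi g)\ge\mu\theta^2\sum_vw_v(1-y_v)_+^2f_v^2. \tag{8}
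$$

Finally, $(1-y)_+^2+2y\ge1$. Combining (7) and (8) gives $\|f\|^2\le\theta^{-1}(1/\mu+2/t)\,f^TMf$. ∎

We now turn to Algorithm 1. Consider an iteration of step 2, and put $a=G^{(\kappa)}_{ss}$. Then $h_s=1$ and $(L_U+\kappa W)h=e_s/a$. The triangle inequality in each row gives

$$
(\bar L+\kappa W)|h|\le e_s/a. \tag{9}
$$

This also holds in the rows outside $U$, where $h$ is zero.

**Lemma 4 (Every region meets every good solution).** *If $\Lambda(O)\ge\lambda$, then each region removed in step 2 contains a vertex of $O$.*

*Proof.* We have $h^TLh+\kappa\|h\|^2=1/a$, so $h^TLh\le1/a$. By Cauchy–Schwarz and the test in step 2,

$$
1=h_s^2\le G^{(\lambda)}_{ss}\big(h^TLh+\lambda\|h\|^2\big)<\frac a4\big(h^TLh+\lambda\|h\|^2\big).
$$

Hence $\lambda\|h\|^2>3/a$. Summing the rows of (9) and using $\bar L\mathbf 1\ge0$ gives $\kappa\sum_vw_v|h_v|\le1/a$.

Let $g=\operatorname{sign}(h)(|h|-1/24)_+$, which is supported on $B$. Since $g_v^2\ge h_v^2-|h_v|/12$ and $\lambda=24\kappa$,

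$$
\lambda\|g\|^2\ge\lambda\|h\|^2-2\kappa\sum_vw_v|h_v|>1/a .
$$

Soft thresholding is odd and 1-Lipschitz, so (1) with $p=\mathbf 1$ gives $g^TLg\le h^TLh\le1/a$. Thus $g^TLg<\lambda\|g\|^2$, and $g$ cannot vanish on $O$. ∎

**Lemma 5 (Completeness).** *If $|O|\le k$ and $\Lambda(O)\ge\lambda$, then Algorithm 1 does not fail, and it runs in polynomial time.*

*Proof.* The regions are disjoint, so Lemma 4 gives $0\le|O\cap U|\le k'$ after step 2. Let $D_{oo}=1/G^{(\kappa)}_{oo}$ for $o\in O\cap U$, and let all other entries be zero. Then $\operatorname{tr}(DG^{(\kappa)})\le k'$. Because step 2 has stopped, $D_{oo}G^{(\lambda)}_{oo}\ge1/4$ for each such $o$.

Take $M=L_U+D$ and $t=\lambda$ in Lemma 3. The vector $q$ satisfies

$$
(\bar L_U+\lambda W)(\mathbf 1-q)=\bar L_U\mathbf 1+Dq\ \ge\ D_{oo}q_oe_o .
$$

By Lemma 1, $1-q_o\ge G^{(\lambda)}_{oo}D_{oo}q_o\ge q_o/4$, so $q_o\le4/5$. A vector on $U$ that vanishes on $O\cap U$ extends by zero to one that vanishes on $O$. Lemma 3 therefore applies with $\theta=1/5$ and $\mu=\lambda$, and gives $L_U+D\succeq\frac\lambda{15}W$.

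The matrix $D$ stays feasible if each diagonal entry is increased by up to $1/(2\operatorname{tr}G^{(\kappa)})$. Every feasible matrix has $D_{vv}\le(k'+1)/G^{(\kappa)}_{vv}$. So the feasible set lies between two boxes whose side lengths have polynomial bit length, and the ellipsoid method [20] finds a feasible point in polynomial time. We declare failure in step 4 when this time bound is exceeded. ∎

**Lemma 6 (Soundness).** *Any set $S$ returned by Algorithm 1 has $|S|\le k$ and $\Lambda(S)\ge\lambda/3072$.*

*Proof.* The size bound is immediate. Let $U$ be the final set, and let $f$ be supported on $U\setminus S$. Corollary 1 with $C=(G^{(\kappa)})^{1/2}$ gives $f^TDf\le f^TLf+\kappa\|f\|^2$. By step 4,

$$
\frac\lambda{15}\|f\|^2\le2f^TLf+\frac\lambda{24}\|f\|^2,\qquad\text{so}\qquad f^TLf\ge\frac\lambda{80}\|f\|^2. \tag{10}
$$

It remains to drop the condition that $f$ vanish on the removed regions. Let $q$ be the vector of Lemma 3 for $M=L_{V\setminus S}$ and $t=\kappa$, extended by zero on $S$. Put $N=\bar L+\kappa W$. For $v\notin S$, we have $(N(\mathbf 1-q))_v=(\bar L\mathbf 1)_v\ge0$.

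Consider a region $B$, with its vertex $s\in S$ and vector $h$. By (9) and Lemma 1 with the set $\{s\}$, we have $|h|\le1$. Thus $x=\mathbf 1-q-|h|$ is nonnegative on $S$, and $Nx\ge0$ outside $S$. Lemma 1 gives $x\ge0$, so $q\le1-1/24$ on $B$.

Now apply Lemma 3 with $O=V\setminus(U\cup S)$, $\theta=1/24$, $t=\lambda/24$ and $\mu=\lambda/80$. Its second hypothesis is (10). We obtain $\Lambda(S)\ge\lambda/\big(24(80+48)\big)=\lambda/3072$. ∎

**Theorem 1 (Constant ratio for landmarks).** *A deterministic polynomial-time algorithm achieves (4) for every SDD matrix and (5) for every walk-summable kernel.*

*Proof.* The optimum of (2) is either zero or lies in $[2^{-\beta},2^{\beta}]$, where $\beta$ is polynomial in the input length. Run Algorithm 1 on a geometric grid of ratio $1.02$ covering this interval, and keep the output for the largest successful $\lambda$. If no run succeeds, Lemma 5 shows that the optimum is zero, and any set will do. Otherwise, Lemmas 5 and 6 bound the ratio by $1.02\cdot3072<56^2$. Inequality (5) follows from (3). ∎

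## 4 Extension to Label Selection

### 4.1 The Label Selection Problem

Let $V$ be the vertex set of an undirected graph with edge weights $c_{uv}\ge0$. Write $\delta(A)$ for the weight of the edges leaving $A$, and $w(A)=\sum_{v\in A}w_v$. The problem of [2] is

$$
\max_{|S|\le k}\ \Psi(S),\qquad \Psi(S)=\min_{\emptyset\ne A\subseteq V\setminus S}\frac{\delta(A)}{w(A)}. \tag{11}
$$

Suppose a binary labeling has cut weight $\Phi$, and its labels on $S$ are completed by a minimum cut. The misclassified set avoids $S$ and has cut weight at most $2\Phi$. Its vertex weight is therefore at most $2\Phi/\Psi(S)$.

Minimum cuts now take the place of the inverse matrices. For the current set $U$ and $s\in U$, define

$$
\ell_s=\min\{\delta(B)+\kappa w(B):\ s\in B\subseteq U\}>0, \tag{12}
$$

and let $B_s$ be any minimizer.

> **Algorithm 2: Label selection at level $\lambda$.**
>
> **Input:** $c$, $w$, $k$, $\lambda$. **Output:** a set of at most $k$ vertices, or failure.
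>
> 1. Set $\kappa=\lambda/49$, $U=V$ and $S_1=\emptyset$.
> 2. While some $s\in U$ has $\delta(B_s)<\lambda w(B_s)$: add $s$ to $S_1$, and remove the region $B_s$ from $U$.
> 3. Put $k'=k-|S_1|$. Fail if $k'<0$. If $U=\emptyset$, return $S_1$.
> 4. Find $d\ge0$ on $U$ with $\sum_vd_v/\ell_v\le2k'$ and $\delta(A)+d(A)\ge\lambda w(A)$ for all $A\subseteq U$. Fail if none exists.
> 5. Apply Lemma 8 to $d$ to obtain $S_2$. Return $S_1\cup S_2$.

Step 4 is a linear program whose separation problem is a minimum cut, so it is solvable in polynomial time.

### 4.2 The Proofs

**Lemma 7 (Completeness).** *If $|O|\le k$ and $\Psi(O)\ge\lambda$, then Algorithm 2 does not fail.*

*Proof.* Each removed region meets $O$ by the definition of $\Psi$, so $0\le|O\cap U|\le k'$. Put $d_o=2\ell_o$ on $O\cap U$, and $d_v=0$ elsewhere. The first constraint of step 4 holds.

For $A\subseteq U$, the set $A'=A\setminus\bigcup_{o\in O\cap A}B_o$ avoids $O$. Hence

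$$
\lambda w(A')\le\delta(A')\le\delta(A)+\sum_{o\in O\cap A}\delta(B_o).
$$

Because step 2 has stopped, $\lambda w(B_o)\le\delta(B_o)\le\ell_o$. Since $w(A)\le w(A')+\sum_{o\in O\cap A}w(B_o)$, we get $\lambda w(A)\le\delta(A)+d(A)$. ∎

To round $d$, we use a theorem of Bang-Jensen, Frank and Jackson [21], in the polynomial-time weighted form of Post and Swamy [22].

**Packing theorem [21, 22].** *Consider a digraph with nonnegative rational capacities and a root $r$, in which every other vertex has in-capacity at least its out-capacity. One can compute in polynomial time arborescences $F$ directed away from $r$, not necessarily spanning, and weights $y_F>0$ with two properties. The total weight using any arc is at most its capacity. The total weight containing any $v\ne r$ equals the minimum capacity of an $r$–$v$ cut.*

**Lemma 8 (Rounding for cuts).** *Let $d\ge0$ satisfy $\sum_{v\in U}d_v/\ell_v\le2k'$. One can find in polynomial time $S_2\subseteq U$ with $|S_2|\le k'$ such that*

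$$
d(A)\le32\,\delta(A)+16\,\kappa w(A)\qquad\text{for all }A\subseteq U\setminus S_2 .
$$

*Proof.* Form a digraph on $U\cup\{r\}$. Replace each edge inside $U$ by two opposite arcs of capacity $c_{uv}$. For each $v\in U$, add an arc $r\to v$ of capacity $\kappa w_v+\sum_{u\notin U}c_{uv}$.

A set $A\subseteq U$ then has in-capacity $\delta(A)+\kappa w(A)$ and out-capacity at most $\delta(A)$. The packing theorem applies, and by (12) it gives $\sum_{F\ni v}y_F=\ell_v$.

*Cutting the arborescences into pieces.* Put $x_v=d_v/\ell_v$. For each $F$, list its vertices with $x_v>0$ in depth-first preorder, and lay out consecutive intervals of lengths $x_v$ on a line. If necessary, append an interval belonging to $r$ that raises the total length to the next multiple of 4. Cut the line into pieces of length 4. Each arborescence yields at most $k'$ pieces.

A piece $\pi$ inherits the weight $y_\pi=y_F$. Let $x_{\pi v}\le x_v$ be the length of $\pi$ that belongs to $v$. Then

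$$
\sum_\pi y_\pi x_{\pi v}=\ell_vx_v=d_v\qquad(v\in U). \tag{13}
$$

*Choosing the set.* Define $C_{v\pi}=\sqrt{y_\pi}\,x_{\pi v}/d_v$, with a zero row when $d_v=0$. The matrix $CC^T$ is rational. With $D=\operatorname{diag}(d)$, (13) gives

$$
\operatorname{tr}(DCC^T)=\sum_{v:\,d_v>0}\frac1{d_v}\sum_\pi y_\pi x_{\pi v}^2\le\sum_vx_v<2(k'+1).
$$

Let $S_2$ be the set given by Corollary 1 with $\tau=2$ and $m=k'$.

*Bounding $d(A)$.* Fix $A\subseteq U\setminus S_2$. Call a piece *inner* if all of its length belongs to vertices of $A$, and *mixed* if a positive part, but not all, does. Let $Y$ and $Y'$ be the total weights of the inner and mixed pieces. By (13),

$$
d(A)\le4Y+4Y'. \tag{14}
$$

Let $z_\pi=\sqrt{y_\pi}$ on inner pieces and zero elsewhere, and put $g=Cz$. Then $g$ is supported on $A$, so it vanishes on $S_2$. Also $\|z\|_2^2=Y$ and $\sum_vd_vg_v=4Y$. By Cauchy–Schwarz and Corollary 1,

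$$
(4Y)^2\le d(A)\,g^TDg\le2\,d(A)\,Y .
$$

Thus $4Y\le d(A)/2$, and (14) gives $d(A)\le8Y'$.

The interior of each mixed piece contains a point where two consecutive intervals meet, one belonging to a vertex in $A$ and the other to a vertex outside $A$. Distinct pieces give distinct points. The closed depth-first walk around $F$ visits the listed vertices in order, ends at $r$, and traverses each arc twice. It crosses the boundary of $A$ at least once for each such point.

So the number of mixed pieces of $F$ is at most twice the number of its arcs that enter or leave $A$. Summing with the weights $y_F$ gives $Y'\le2\big(2\delta(A)+\kappa w(A)\big)$, which proves the lemma. ∎

**Lemma 9 (Soundness).** *Any set $S$ returned by Algorithm 2 has $|S|\le k$ and $\Psi(S)\ge\lambda/49$.*

*Proof.* The size bound is immediate. Let $U$ be the final set. For $A\subseteq U\setminus S$, step 4 and Lemma 8 give

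$$
49\,\kappa w(A)\le\delta(A)+d(A)\le33\,\delta(A)+16\,\kappa w(A),
$$

so $\delta(A)\ge\kappa w(A)$.

Now let $A$ be any set that avoids $S$, and let $B$ be a removed region with vertex $s$. Since $s\in B\setminus A$, the set $B\setminus A$ was a candidate in (12) when $B$ was chosen. Hence $\delta(B\setminus A)\ge\delta(B)+\kappa w(A\cap B)$. Undirected cuts also satisfy $\delta(A)+\delta(B)\ge\delta(A\setminus B)+\delta(B\setminus A)$. Together, these inequalities give

$$
\delta(A)-\kappa w(A)\ \ge\ \delta(A\setminus B)-\kappa w(A\setminus B).
$$

Removing the regions from $A$ one at a time yields $\delta(A)-\kappa w(A)\ge\delta(A\cap U)-\kappa w(A\cap U)\ge0$. ∎

**Theorem 2 (Constant ratio for labels).** *On every weighted graph, a deterministic polynomial-time algorithm finds $S$ with $|S|\le k$ and*

$$
\Psi(S)\ \ge\ \frac1{50}\max_{|O|\le k}\Psi(O).
$$

*Proof.* Use the grid from the proof of Theorem 1. By Lemmas 7 and 9, the ratio is at most $1.02\cdot49<50$. ∎

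On a cubic graph with unit weights, $\Psi(S)$ is 3 for a vertex cover and at most 2 otherwise. A ratio below $3/2$ is therefore NP-hard for (11) as well.

## 5 Conclusion

We proved that spectral-norm landmark selection (2) and graph label selection (11) have constant-factor approximations that respect the budget exactly. The first result covers Nyström approximation and column subset selection for all walk-summable kernels (Theorem 1). The second covers all weighted graphs (Theorem 2). With the vertex cover reduction, this determines the approximability of both problems up to the value of the constant.

We have not optimized the constants, and they are far from the lower bound of $3/2$. The proofs assume that all vertices cost the same to select, and they do not cover the trace norm or kernels outside the walk-summable class.
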